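\documentclass[sigconf,nonacm]{acmart}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{One Close Pair Suffices: A Short Proof of MSE Decay for Farthest-First Dataset Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Farthest-first selection (FAFI) reduces a large benchmark to a few well-spread datasets. Gusev and Zaytsev showed that, under a Gaussian process prior, scores on these datasets predict performance on the whole pool with an explicitly bounded mean squared error (MSE). Their proof uses three lemmas, the matrix form of the posterior, and a comparison of two covering radii.

We prove the theorem, with the same constants, in three short paragraphs. Two of the selected points must be close together, and this single pair bounds the prediction variance at every dataset. The proof needs no induction, covering radius or matrix algebra. It also avoids a Euclidean covering estimate that can fail for general kernels. A separate short computation gives the same bound when the prediction target includes the noise, a reading of the theorem that the original proof does not cover.
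\end{abstract}

\maketitle

\section{Introduction}

Running every model on every dataset of a benchmark is costly, so comparisons are often made on a subset. A simple way to choose one is to describe each dataset by a feature vector and keep adding the dataset farthest from those already chosen. Gusev and Zaytsev~\cite{gz} support this rule with a guarantee. Their main theorem states that, with high probability and up to a logarithmic factor, the MSE after $t$ selections in dimension $p$ is at most of order $t^{-1/p}$ plus the noise variance.

Their proof is organized around coverage. It argues by induction that all selected points are well separated, deduces a bound on the Euclidean covering radius, and transfers that bound to the kernel dissimilarity through a bi-Lipschitz condition. It then relates coverage to posterior variance by minimizing a quadratic form in the kernel matrix, and applies a concentration lemma from Bayesian optimization.

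This leads to our question: \textbf{how much of this structure does the theorem need?} It turns out to be enough to look at one step of the algorithm, a step at which the new point lands near an earlier one.

We make two contributions.
\begin{itemize}
\item \textbf{A short proof of the full theorem.} The argument, given in Appendix~\ref{app:main}, keeps the constants of~\cite{gz} and holds for all subset sizes at once. It treats kernel, cosine and Euclidean selection together.
\item \textbf{Two gaps closed.} The covering lemma of~\cite{gz} can fail when selection uses a general kernel, and our proof does without it. The theorem in~\cite{gz} can also be read as a statement about noisy targets, whereas its proof concerns noise-free ones. We prove both versions.
\end{itemize}

\section{Related Work}

Gaussian models have been used to choose benchmarks from past scores~\cite{smola} and to analyze selection from dataset features~\cite{gz}. The theorem studied here belongs to~\cite{gz}, and we know of no other proof of it. We keep its overall direction, from geometry to variance to a tail bound, and remove the intermediate constructions.

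The classical analysis of farthest-first is due to Gonzalez~\cite{gonzalez}. It combines the separation of the selected points with a pigeonhole argument. Its counterparts in kernel interpolation and experimental design relate separation to coverage by induction~\cite{dsw,pz}. The work closest to our argument is that of Jeong, Townsend and Wang~\cite[Lemma~3.1 and Theorem~3.2]{jtw}. They bound the residual of pivoted Cholesky through the two closest pivots, whose distance they bound by comparing volumes of balls. Their algorithm maximizes the noise-free posterior variance, so their theorem does not cover FAFI. The close-pair device, however, is the one we use.

Bounding a posterior variance through a single nearby observation appears in Williams and Vivarelli~\cite{wv}; see~\cite{luh} for extensions. The variance lemma of~\cite{gz} makes this comparison in matrix coordinates. The union bound behind the factor $\beta_t$ is that of Srinivas et al.~\cite[Lemma~5.1]{srinivas}. For noisy targets we use the standard exponential moment of a Gaussian quadratic form, as in~\cite{lm}. We claim none of these devices as new, and we invoke no result of these papers in our proofs.

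\section{Problem Definition}
\label{sec:problem}

\paragraph{Performance model.}
The pool is a set $\cD\subset\mathbb{R}^p$ of $n\ge2$ feature vectors with Euclidean diameter $\Delta$. Let $k$ be a positive semidefinite kernel with $k(\vx,\vx)=1$. Performance is a centered Gaussian process $f$ with covariance $k$. We observe
\[
y(\vx)=f(\vx)+\xi(\vx),
\]
where the $\xi(\vx)\sim\mathcal{N}(0,\sigma^2)$ are independent of each other and of~$f$. The kernel dissimilarity is
\[
d_k(\vx,\vx'):=2\bigl(1-k(\vx,\vx')\bigr)=\EE\bigl(f(\vx)-f(\vx')\bigr)^2 .
\]

\paragraph{Selection rule.}
Fix a dissimilarity $d$ and a constant $C>0$ such that, on $\cD$,
\begin{equation}
\label{eq:C}
d_k(\vx,\vx')\le d(\vx,\vx')\le C\|\vx-\vx'\|_2 .
\end{equation}
Write $\cS_j=\{\vx_1,\dots,\vx_j\}$. Starting from any $\vx_1\in\cD$, FAFI chooses
\[
\vx_j\in\operatorname*{arg\,max}_{\vx\in\cD\setminus\cS_{j-1}}\ \min_{\vs\in\cS_{j-1}}d(\vx,\vs).
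\]
The minimum vanishes for $\vx\in\cS_{j-1}$, so $\vx_j$ is also a maximizer over all of $\cD$. The starting point and the tie-breaking do not depend on $f$ or $\xi$.

The rule analyzed in~\cite{gz} is $d=d_k$, which for the cosine kernel is cosine FAFI. The choice $d=C\|\vx-\vx'\|_2$ gives Euclidean FAFI.

\paragraph{The constant.}
For both choices, \eqref{eq:C} holds whenever
\[
C\ge\max_{\vx\ne\vx'\in\cD}\frac{d_k(\vx,\vx')}{\|\vx-\vx'\|_2}.
\]
This maximum is exactly the constant defined in~\cite[Appendix~A.2]{gz}. It does not involve the subset size, the confidence level, the noise or the scores. For a Lipschitz kernel, one $C$ serves every pool. For example, $C=2/\ell$ works for $k=\exp(-\|\vx-\vx'\|_2/\ell)$ in every dimension. The statement in~\cite{gz} calls $C$ independent of the other parameters, and this must be understood in the sense just given: no constant works for all kernels (Appendix~\ref{app:examples}).

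\paragraph{Prediction error.}
Let $\mathbf{y}_t=(y(\vx_1),\dots,y(\vx_t))$ and $\mu_t(\vx)=\EE[f(\vx)\mid\mathbf{y}_t]$. Define
\[
Z_t(\vx):=f(\vx)-\mu_{t-1}(\vx),\qquad
E_t:=\frac1n\sum_{\vx\in\cD}Z_t(\vx)^2 .
\]
This is the error described by the posterior formulas in the proof of~\cite{gz}. The statement there places the noise inside the covariance of the target. Read literally, it concerns
\[
\widetilde E_t:=\frac1n\sum_{\vx\in\cD}\bigl(y(\vx)-\EE[y(\vx)\mid\mathbf{y}_{t-1}]\bigr)^2 .
\]

\section{Why one close pair suffices}
\label{sec:theory}

Among any $t$ points of the pool, two are close. When FAFI picked the later of the two, that point was the farthest one available, so every dataset already had a selected neighbor at least as close. Copying the score of this neighbor is then a good prediction, and the posterior mean can only do better.

For $\delta\in(0,1)$, put
\[
\beta_t:=2\ln\frac{\pi^2nt^2}{6\delta},\qquad
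v_t:=C\,\frac{2\Delta}{(t-1)^{1/p}-1}+\sigma^2 .
\]
At $t=2$ the denominator vanishes and we read $v_2=+\infty$. The first statement is the main theorem of~\cite[Section~4.1]{gz}.

\begin{theorem}[MSE decay]
\label{th:main}
With probability at least $1-\delta$,
\[
E_t\le\beta_t v_t\qquad\text{for all }2\le t\le n .
\]
\end{theorem}

For a noisy target, the variance at an unselected point is larger by $\sigma^2$ and can exceed $v_t$ (Appendix~\ref{app:examples}). The bound survives because the additional noise is independent across datasets.

\begin{theorem}[MSE decay for noisy targets]
\label{th:noisy}
With probability at least $1-\delta$,
\[
\widetilde E_t\le\beta_t v_t\qquad\text{for all }2\le t\le n .
\]
\end{theorem}

The ranking guarantee of~\cite{gz} follows from the same variance estimate, by the argument given there. Let $\sigma>0$, and observe two independent copies $(f_1,y_1)$ and $(f_2,y_2)$ of the model on $\cS_{t-1}$. Let $g=f_1-f_2$, let $\hat g$ be its posterior mean, and let $\sigma_{t-1}^2(\vx)$ be the posterior variance of either $f_i(\vx)$. Denote by $\mathrm{Err}_t$ the fraction of $\vx\in\cD$ with $g(\vx)\hat g(\vx)<0$.

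\begin{corollary}[Ranking error]
\label{cor:rank}
For $2\le t\le n$,
\begin{align*}
\EE[\mathrm{Err}_t\mid\text{observations}]
&\le\frac1n\sum_{\vx\in\cD}\exp\Bigl(-\frac{\hat g(\vx)^2}{4\sigma_{t-1}^2(\vx)}\Bigr)\\
&\le\exp\Bigl(-\frac{\min_{\vx\in\cD}\hat g(\vx)^2}{4v_t}\Bigr).
\end{align*}
\end{corollary}

\paragraph{Summary of the simplification.}
The greedy rule is used at one step only, so there is no separation property to maintain by induction. Euclidean distance is converted to dissimilarity for one pair only, so both covering radii and the lower Lipschitz constant disappear. The posterior mean is compared directly with one observation, so there is no kernel matrix to invert and no quadratic form to minimize. What remains is a volume comparison, one line for the variance, and a union bound.

\section{Conclusions and discussion}

The MSE guarantee for farthest-first follows from the existence of one close pair among the selected datasets. The selected set need not cover the pool at the Euclidean scale used in~\cite{gz}, and the dissimilarity need not satisfy a triangle inequality. This is why one proof handles every kernel and each of the selection rules above.

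The bound itself is unchanged, and so are its limitations. It retains the noise term $\sigma^2$, and its geometric term decays slowly when the representation has many dimensions.

\appendix

\section{Proofs for Section~\ref{sec:theory}}

\subsection{Preliminary remarks}

A conditional mean has the least mean squared error among all functions of the observations. In a centered Gaussian model it is linear in them, so each $Z_t(\vx)$ is a centered Gaussian variable.

A centered Gaussian $Z$ of variance at most $v>0$ satisfies
\begin{equation}
\label{eq:tail}
\PP(Z^2>\beta v)\le e^{-\beta/2}\qquad(\beta\ge0).
\end{equation}
Indeed, the standard normal density obeys $\varphi(\sqrt\beta+u)\le e^{-\beta/2}\varphi(u)$ for $u\ge0$, and we integrate over $u$.

\subsection{Proof of Theorem~\ref{th:main}}
\label{app:main}

Since $v_2=+\infty$, fix $3\le t\le n$ and put $\rho=\Delta/((t-1)^{1/p}-1)$. The $t$ balls of radius $\rho$ around $\vx_1,\dots,\vx_t$ lie in the ball of radius $\Delta+\rho=(t-1)^{1/p}\rho$ around $\vx_1$, which has the volume of only $t-1$ of them. Hence two of them meet: $\|\vx_i-\vx_j\|_2\le2\rho$ for some $i<j\le t$.

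Given $\vx\in\cD$, let $\vs$ be its $d$-nearest point in $\cS_{j-1}$. Since $\vx_j$ was farthest from $\cS_{j-1}$, which contains $\vx_i$, we have
\[
d_k(\vx,\vs)\le d(\vx,\vs)\le d(\vx_j,\vx_i)\le2C\rho .
\]
The value $y(\vs)$ is among the first $t-1$ observations, so $\mu_{t-1}(\vx)$ predicts $f(\vx)$ at least as well as $y(\vs)$ does:
\begin{equation}
\label{eq:var}
\EE Z_t(\vx)^2\le\EE\bigl(f(\vx)-y(\vs)\bigr)^2=d_k(\vx,\vs)+\sigma^2\le v_t .
\end{equation}

If $E_t>\beta_tv_t$, then $Z_t(\vx)^2>\beta_tv_t$ at one of the $n$ points. By~\eqref{eq:tail}, the probability that this happens for some $t$ is at most
\[
\sum_{t=3}^n n\,e^{-\beta_t/2}=\sum_{t=3}^n\frac{6\delta}{\pi^2t^2}\le\delta .
\]
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{th:noisy}}

Fix $3\le t\le n$. The error in predicting $y$ is zero on $\cS_{t-1}$. At each of the other $m=n-t+1\le n-2$ points it equals $Z_t(\vx)+\xi(\vx)$. These $m$ noise variables are independent of $f$ and $\mathbf{y}_{t-1}$, and hence of $Z_t$. The $m$ errors therefore form a centered Gaussian vector with covariance $A+\sigma^2I$, where $A$ is positive semidefinite and $\operatorname{tr}A\le mv_t$ by~\eqref{eq:var}.

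Write the eigenvalues of $A$ as $a_1v_t,\dots,a_mv_t$, so that $a_i\ge0$ and $\sum_ia_i\le m$. Diagonalizing the covariance shows that $n\widetilde E_t$ has the law of $\sum_i(a_iv_t+\sigma^2)N_i^2$, with independent standard normal $N_i$. We have $\sigma^2\le v_t$ and $1+a_i<n$. Since $\EE e^{\lambda N_i^2/2}=(1-\lambda)^{-1/2}$ for $\lambda<1$,
\[
\EE\,e^{\widetilde E_t/(2v_t)}\le\prod_{i=1}^m\Bigl(1-\frac{1+a_i}{n}\Bigr)^{-1/2}.
\]
Apply twice the inequality $\prod_i(1-b_i)\ge1-\sum_ib_i$, valid for $b_i\in[0,1]$:
\begin{align*}
\prod_{i=1}^m\Bigl(1-\frac{1+a_i}{n}\Bigr)
&=\Bigl(1-\frac1n\Bigr)^m\prod_{i=1}^m\Bigl(1-\frac{a_i}{n-1}\Bigr)\\
&\ge\Bigl(1-\frac mn\Bigr)\Bigl(1-\frac m{n-1}\Bigr)\ge\frac1{n^2}.
\end{align*}
Thus the exponential moment is at most $n$. Markov's inequality gives $\PP(\widetilde E_t>\beta_tv_t)\le ne^{-\beta_t/2}$, and we sum over $t$ as before.\qed

\subsection{Proof of Corollary~\ref{cor:rank}}

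A Gaussian prediction error is uncorrelated with the observations and hence independent of them. Thus $\sigma_{t-1}^2(\vx)=\EE Z_t(\vx)^2\le v_t$. Likewise, given the observations, $g(\vx)-\hat g(\vx)$ is a centered Gaussian of variance $2\sigma_{t-1}^2(\vx)$. A sign error forces $(g(\vx)-\hat g(\vx))^2>\hat g(\vx)^2$. Applying~\eqref{eq:tail} and averaging over $\vx$ gives the first inequality. The bound $\sigma_{t-1}^2(\vx)\le v_t$ gives the second.\qed

\subsection{The cosine kernel}

For the cosine kernel, $d=d_k$ is the squared distance between the unit vectors $\vu=\vx/\|\vx\|_2$. Let $\Delta_u\in(0,2]$ be their diameter. Placing the balls of Appendix~\ref{app:main} around $\vu_1,\dots,\vu_t$ gives a pair $i<j\le t$ with
\[
d(\vx_j,\vx_i)\le\Bigl(\frac{2\Delta_u}{(t-1)^{1/p}-1}\Bigr)^2 .
\]
The remaining steps are unchanged, so this quantity may replace the first term of $v_t$. This recovers the cosine refinement in~\cite[Appendix~A.5]{gz}.

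\section{Examples on the Formulation}
\label{app:examples}

These examples justify our remarks on~\cite{gz}. The proofs above do not use them.

\paragraph{The constant must depend on the kernel.}
Let $\cD=\{0,h,2h\}\subset\mathbb{R}$, let $\sigma^2=h$, and let $k$ vanish on distinct points of $\cD$. Then $\mu_2(\vx_3)=0$, so $E_3\ge f(\vx_3)^2/3$ with $f(\vx_3)$ standard normal. On the other hand, $v_3=(4C+1)h$. For fixed $C$ and $\delta$, the probability that $E_3\le\beta_3v_3$ tends to zero with $h$. The same holds for $\widetilde E_3$.

\paragraph{Euclidean coverage can fail.}
The covering lemma of~\cite{gz} asserts that, after $t$ selections by $d_k$, every point lies within Euclidean distance $2\Delta/(t^{1/p}-1)$ of $\cS_t$. This is correct for Euclidean selection, but not for every kernel. Take $\cD=\{0,1,2,3,12\}\subset\mathbb{R}$. Set $k(x,12)=k(12,x)=1/4$ for $x\ne12$, and $k=0$ on all other pairs of distinct points. The kernel matrix is diagonally dominant and hence positive semidefinite.

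The first four points have mutual dissimilarity $2$, and each has dissimilarity $3/2$ to the last. Started at a point of largest average dissimilarity, as in~\cite{gz}, FAFI therefore selects $\cS_4=\{0,1,2,3\}$. The remaining point is at distance $9$ from $\cS_4$, whereas the asserted bound is $24/3=8$.

\paragraph{Noisy targets need their own argument.}
Let $k\equiv1$, $d=d_k$ and $\sigma>0$, so that every $C>0$ is admissible. At an unselected point, the posterior variance of $y$ given $t-1$ observations is
\[
\sigma^2+\frac{\sigma^2}{t-1+\sigma^2}.
\]
For $t\ge3$ and small $C$ this exceeds $v_t$. Thus the pointwise estimate~\eqref{eq:var} does not extend to noisy targets, although the MSE bound does.

\end{document}
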